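\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\bR{\mathbb{R}}
\def\Id{\mathrm{Id}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short convergence proof for variable metric extrapolation\\
proximal iterative hard thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the VMEPIHT method of Zhang and Zhang for minimizing a smooth convex
function plus an $\ell_0$ penalty. We give a short, self-contained proof of their main result:
cluster points are local minimizers, and for least squares the rate is linear, or superlinear
under the Dennis--Mor\'e condition. The first assertion is the limit of a single inequality. The
linear rate comes from the thresholding step alone, so the original bounds on the metric can be
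dropped. The superlinear rate follows from computing the sine of one angle in two ways.
\end{abstract}

\section{Introduction}
The subject of this paper is the sparse optimization problem
\begin{equation}\label{eq:P}
\min_{x\in\bR^n} H(x):=f(x)+\lambda\|x\|_0 .
\end{equation}
Here $\lambda>0$, the function $f$ is convex with Lipschitz gradient, and $\|x\|_0$ counts the
nonzero entries of $x$. Three lines of earlier work are relevant.

The first is proximal iterative hard thresholding (PIHT), analyzed by Blumensath and Davies
\cite{BD} for least squares and by Lu \cite{Lu} for convex $f$. The nonzero entries of its iterates
stay away from zero. Hence the support eventually freezes, and the method becomes gradient descent
on a subspace.

The second is the theory of nonconvex forward-backward methods of Attouch, Bolte and Svaiter
\cite{ABS}. It obtains convergence of the objective values by passing to the limit in the proximal
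subproblem, and convergence of the iterates from the Kurdyka--\L ojasiewicz inequality.

The third alternates a proximal step with a faster step on the current support. Bareilles, Iutzeler
and Malick \cite{BIM} use Newton steps, under partial smoothness and a qualification condition.
Alcantara and Lee \cite{AL} use extrapolation and Newton steps for the $\ell_0$-constrained problem.
The variable metric extrapolation PIHT (VMEPIHT) method of Zhang and Zhang \cite{ZZ} uses a
quasi-Newton step. Their main result is stated in two parts. Theorem~3.3 of \cite{ZZ} shows that
cluster points are local minimizers, and Theorem~3.4 gives the linear and superlinear rates for
$f(x)=\|Ax-b\|^2/2$. The only proof of these theorems known to us is the original one.

We prove both theorems in full by a simpler route, summarized in Table~\ref{tab}. The proof in
\cite{ZZ} inserts the formula for the step length into the error recursion and estimates the result.
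We never use that formula. Up to and including the linear rate, it is enough that the quasi-Newton
step increases neither $f$ nor the support. For the superlinear rate, it is enough that an exact
line search is an orthogonal projection.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{2.4cm}|p{7.2cm}|p{4.8cm}|}
\hline
Assertion & Proof in \cite{ZZ} & Proof here\\ \hline
Cluster points & support identification, closed graph of the thresholding operator, estimates on an
explicit neighborhood & limit of inequality \eqref{eq:key}, and Lemma~\ref{lem:loc}\\ \hline
Linear rate & expansion with the explicit step length, bounds on $H_k$, a spectral lemma &
the chain \eqref{eq:chain}, for any $H_k$\\ \hline
Superlinear rate & proof that $\alpha_k\to1$, estimate of the new gradient, conversion into an
error ratio & the sine computation \eqref{eq:sine}\\ \hline
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
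\end{table}

The tools are classical, and our contribution is the shorter argument assembled from them.
Inequality \eqref{eq:key} is a nonconvex counterpart of \cite[Lemma~2.3]{BT}, and we take its limit
as in \cite{ABS}. Lemma~\ref{lem:loc} is well known; see \cite{Lu,Nik}. Lemma~\ref{lem:supp} is the
support argument of \cite{BD,Lu}, as adapted in \cite{ZZ}. Letting gradient steps carry the
convergence while the other steps merely do no harm is the idea of spacer steps \cite{Lue}.
Comparing a quasi-Newton direction with the Newton direction is due to Dennis and Mor\'e \cite{DM}.
Everything we need is proved below.

Section~2 recalls the method. Section~3 treats cluster points and then the rates. It closes with a
comment on a supplementary statement, \cite[Theorem~3.6]{ZZ}, which concerns a different step length
rule and which we recover only in a special case.

\section{Algorithm}
\subsection{Preliminaries}
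We keep the notation of \cite{ZZ}. The set of indices at which $x$ vanishes is $I(x)$, the subspace
of vectors vanishing on $I$ is $C_I$, and $P_C$ is the orthogonal projection onto $C$. For a positive
semidefinite matrix $B$ we write $\|v\|_B=(v^TBv)^{1/2}$. All $x$ near a given point $z$ satisfy
$I(x)\subseteq I(z)$. In particular, $H$ is lower semicontinuous when $f$ is continuous.

\begin{lemma}\label{lem:loc}
Let $f$ be continuous. If $z$ minimizes $f$ on $C_{I(z)}$, then $z$ is a local minimizer of $H$.
\end{lemma}
\begin{proof}
For $x$ near $z$ we have $I(x)\subseteq I(z)$ and $f(x)>f(z)-\lambda$. If $I(x)=I(z)$, then
$\|x\|_0=\|z\|_0$ and $f(x)\ge f(z)$. Otherwise $\|x\|_0\ge\|z\|_0+1$. Either way, $H(x)\ge H(z)$.
\end{proof}

\subsection{VMEPIHT method}
The standing hypothesis is that of \cite{ZZ}.

\medskip\noindent\textbf{Assumption A.}
The function $f:\bR^n\to\bR$ is convex, differentiable and bounded below, and its gradient is
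Lipschitz with constant $L>0$.

\medskip\noindent
Integrating $0\le\langle\nabla f(y+t(x-y))-\nabla f(y),x-y\rangle\le Lt\|x-y\|^2$ over $t\in[0,1]$
gives the familiar bounds
\begin{equation}\label{eq:taylor}
0\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2 .
\end{equation}

\medskip\hrule\smallskip
\noindent\textbf{VMEPIHT method} \cite{ZZ}
\smallskip\hrule\medskip
\noindent Fix $\mu>0$ and $y_0\in\bR^n$, and put $\nu=L+\mu$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item Take as $x_k$ any minimizer of
\[
M_k(x):=f(y_k)+\langle\nabla f(y_k),x-y_k\rangle+\frac\nu2\|x-y_k\|^2+\lambda\|x\|_0 .
\]
\item With $C_k=C_{I(x_k)}$, set $y_{k+1}=P_{C_k}(x_k-\alpha_kH_k\nabla f(x_k))$. The matrix $H_k$ is
symmetric positive definite, and $\alpha_k$ is chosen so that $f$ does not increase.
\end{enumerate}
\hrule\medskip

The function $M_k$ differs from the objective of the subproblem in \cite{ZZ} only by a constant. We
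omit the stopping test, so the sequences are infinite. Until we reach the superlinear rate, step~2
enters only through
\begin{equation}\label{eq:step}
y_{k+1}\in C_k,\qquad f(y_{k+1})\le f(x_k).
\end{equation}

\section{Convergence}
Throughout this section Assumption A holds, and $\{x_k\}$, $\{y_k\}$ are produced by the VMEPIHT
method. For a cluster point $x^*$ of $\{x_k\}$ we put $C_*=C_{I(x^*)}$.

\begin{lemma}\label{lem:key}
For every $k$ and every $x\in\bR^n$,
\begin{equation}\label{eq:key}
H(x_k)+\frac\mu2\|x_k-y_k\|^2\le H(x)+\frac\nu2\|x-y_k\|^2 .
\end{equation}
Consequently $H(x_k)$ decreases to a finite limit $h$, and $x_k-y_k\to0$.
\end{lemma}
\begin{proof}
By \eqref{eq:taylor}, the left side is at most $M_k(x_k)$ and the right side is at least $M_k(x)$.
This proves \eqref{eq:key}. Taking $x=y_k$ and using \eqref{eq:step} gives
$H(x_k)+\frac\mu2\|x_k-y_k\|^2\le H(y_k)\le H(x_{k-1})$ for $k\ge1$. Since $H$ is bounded below, the
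remaining claims follow.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.3]{ZZ}}]\label{thm:cluster}
Let $x^*$ be a cluster point of $\{x_k\}$. Then
\begin{enumerate}
\item $x^*$ minimizes $f$ on $C_*$ and is a local minimizer of $H$;
\item $H(x_k)\to H(x^*)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Along a subsequence, both $x_k$ and $y_k$ tend to $x^*$. Lower semicontinuity and \eqref{eq:key} give
\[
H(x^*)\le h\le H(x)+\frac\nu2\|x-x^*\|^2\qquad\text{for all }x\in\bR^n .
\]
The choice $x=x^*$ proves part~2. Now take $x=x^*+tv$ with $v\in C_*$ and $t>0$. Then
$\|x\|_0\le\|x^*\|_0$, so $f(x^*+tv)-f(x^*)\ge-\frac\nu2t^2\|v\|^2$. Dividing by $t$ and letting
$t\to0$ gives $\langle\nabla f(x^*),v\rangle\ge0$. By convexity $x^*$ minimizes $f$ on $C_*$, and
Lemma~\ref{lem:loc} applies.
\end{proof}

For the rates we also need to know that the support freezes.

\begin{lemma}\label{lem:supp}
Let $x^*$ be a cluster point of $\{x_k\}$. There is $k_0$ such that $I(x_k)=I(y_k)=I(x^*)$ for all
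$k\ge k_0$. For all such $k$,
\begin{equation}\label{eq:grad}
x_k=y_k-\nu^{-1}P_{C_*}\nabla f(y_k).
\end{equation}
\end{lemma}
\begin{proof}
Put $z=y_k-\nu^{-1}\nabla f(y_k)$. Up to a constant, $M_k(x)=\frac\nu2\|x-z\|^2+\lambda\|x\|_0$, which
is minimized one coordinate at a time. So a nonzero entry $(x_k)_i$ equals $z_i$, and comparison with
the value $0$ shows that its modulus is at least $\gamma:=\sqrt{2\lambda/\nu}$.

For large $k$ we have $\|x_k-y_k\|<\gamma$, which together with \eqref{eq:step} gives
$I(x_{k-1})\subseteq I(y_k)\subseteq I(x_k)$. This increasing chain is eventually constant. Its final
value is $I(x^*)$, because entries of modulus at least $\gamma$ cannot accumulate at $0$. Finally,
$x_k=P_{C_*}z$ and $y_k\in C_*$ give \eqref{eq:grad}.
\end{proof}

\subsection{Convergence rates when $f(x)=\|Ax-b\|^2/2$}
For least squares, \cite{ZZ} takes $H_k$ block diagonal with respect to $C_k\oplus C_k^\perp$. Thus
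\[
y_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-H_kP_{C_k}\nabla f(x_k)\in C_k .
\]
The step length $\alpha_k$ minimizes $\alpha\mapsto f(x_k+\alpha d_k)$ over $\bR$, with $\alpha_k=0$ if
this function is constant.

Fix a cluster point $x^*$, and let $k\ge k_0$. The vectors $x_k,y_k,d_k,x^*$ lie in $C_*$, and we drop
their coordinates in $I(x^*)$. Let $Q$ and $H_k^*$ be the principal submatrices of $A^TA$ and $H_k$ on
the remaining coordinates, so that $\|\cdot\|_{A^TA}=\|\cdot\|_Q$ on $C_*$. Since $x^*$ minimizes the
quadratic $f$ on $C_*$,
\begin{equation}\label{eq:quad}
f(x)-f(x^*)=\frac12\|x-x^*\|_Q^2,\qquad P_{C_*}\nabla f(x)=Q(x-x^*)\qquad(x\in C_*).
\end{equation}
The eigenvalues of $Q$ lie in $[0,L]$. Let $\sigma$ be the smallest positive one, or $\sigma=L$ if there
is none. Put
\[
\rho=1-\frac\sigma\nu\in(0,1),\qquad
\eta_k=\frac{\|((H_k^*)^{-1}-Q)d_k\|}{\|d_k\|},
\]
with $\eta_k=0$ if $d_k=0$. The Dennis--Mor\'e condition is $\eta_k\to0$.

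\begin{theorem}[{\cite[Theorem 3.4]{ZZ}, without bounds on $H_k$}]\label{thm:rate}
Let $f(x)=\|Ax-b\|^2/2$, and let $x^*$ be a cluster point of $\{x_k\}$. The following hold for
$k\ge k_0$.
\begin{enumerate}
\item Both $\|x_k-x^*\|_{A^TA}^2$ and $\|y_k-x^*\|_{A^TA}^2$ decrease to $0$. Any $y_k$ with
$\|y_k-x^*\|_{A^TA}=0$ is a local minimizer of $H$.
\item The rate is linear: $\|x_{k+1}-x^*\|_{A^TA}^2\le\rho^2\|x_k-x^*\|_{A^TA}^2$.
\item If $Q$ is positive definite, then
$\|x_{k+1}-x^*\|\le L^{1/2}\sigma^{-3/2}\,\eta_k\,\|x_k-x^*\|$. In particular, $x_k\to x^*$
superlinearly when $\eta_k\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
1 and 2. We claim that
\begin{equation}\label{eq:chain}
\|y_{k+1}-x^*\|_Q\le\|x_k-x^*\|_Q\le\rho\,\|y_k-x^*\|_Q .
\end{equation}
By \eqref{eq:quad}, the first inequality just says $f(y_{k+1})\le f(x_k)$. For the second,
\eqref{eq:grad} and \eqref{eq:quad} give $x_k-x^*=(\Id-Q/\nu)(y_k-x^*)$. The matrix $\Id-Q/\nu$
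multiplies each eigenvector of $Q$ with positive eigenvalue by a number in $[0,\rho]$, and the kernel
of $Q$ does not contribute to $\|\cdot\|_Q$.

Monotone convergence and the linear rate are immediate from \eqref{eq:chain}. If $\|y_k-x^*\|_Q=0$,
then by \eqref{eq:quad} $y_k$ minimizes $f$ on $C_*=C_{I(y_k)}$, and Lemma~\ref{lem:loc} applies.

3. Write $e=x_k-x^*$ and $d=d_k=-H_k^*Qe$. If $e=0$, then $x_{k+1}=x^*$ by part~2. Otherwise $e$ and
$d$ are nonzero; let $\theta$ be the angle between them in the inner product $u^TQv$. The distance
from either vector to the line spanned by the other is its own length times $\sin\theta$. By
\eqref{eq:quad}, the line search gives $\|y_{k+1}-x^*\|_Q=\min_\alpha\|e+\alpha d\|_Q$. Hence
\begin{equation}\label{eq:sine}
\frac{\|y_{k+1}-x^*\|_Q}{\|e\|_Q}=\sin\theta
=\min_{\beta}\frac{\|d+\beta e\|_Q}{\|d\|_Q}
\le\frac{\|d+e\|_Q}{\|d\|_Q}
\le\frac{\|Qd+Qe\|}{\sigma\|d\|}=\frac{\eta_k}{\sigma}.
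\end{equation}
The last two steps use $\sigma^{1/2}\|v\|\le\|v\|_Q\le\sigma^{-1/2}\|Qv\|$ and $Qe=-(H_k^*)^{-1}d$.
Together with \eqref{eq:chain}, this yields
\[
\sigma^{1/2}\|x_{k+1}-x^*\|\le\|x_{k+1}-x^*\|_Q\le\|y_{k+1}-x^*\|_Q
\le\frac{\eta_k}{\sigma}\,L^{1/2}\|e\| .\qedhere
\]
\end{proof}

\begin{remark}
The linear rate in \cite{ZZ} assumes $m\,\Id\preceq H_k\preceq M\,\Id$ with $m>0$, and its proof yields
the factor $1-m\sigma/(LM)$. This factor is not lost here. Under the same assumption, put $g=Qe$ and
compare the line search with the trial step $\alpha=1/(LM)$. Since $\|d\|_Q^2\le LM\,g^TH_k^*g$ and
$\|g\|^2\ge\sigma\|e\|_Q^2$,
\[
\|y_{k+1}-x^*\|_Q^2\le\|e\|_Q^2-\frac{g^TH_k^*g}{LM}\le\Big(1-\frac{m\sigma}{LM}\Big)\|e\|_Q^2 .
\]
Part~2 then holds with the smaller factor $\rho^2(1-m\sigma/(LM))$.
\end{remark}

\subsection{Convergence of the iterates for general convex $f(x)$}
The proof of the main result is complete. We add two remarks on the whole sequence for general $f$.

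\begin{remark}\label{rem:unique}
If the cluster point $x^*$ is the only minimizer of $f$ on $C_*$, then $x_k\to x^*$, whatever the
matrices $H_k$. Indeed, let $\varepsilon>0$. By compactness there is $\delta>0$ such that
$f(x)\ge f(x^*)+\delta$ for all $x\in C_*$ with $\|x-x^*\|=\varepsilon$. By convexity the same holds
when $\|x-x^*\|\ge\varepsilon$. But $x_k\in C_*$ for large $k$ and $f(x_k)\to f(x^*)$, by
Theorem~\ref{thm:cluster} and Lemma~\ref{lem:supp}.
\end{remark}

\begin{remark}
The supplementary Theorem~3.6 of \cite{ZZ} asserts that $\|x_k-x^*\|_{(H_{k-1}^*)^{-1}}\to0$. It assumes
$f\in C^2$, a backtracking rule for $\alpha_k$, and a condition that keeps $(H_k^*)^{-1}$ bounded.
Remark~\ref{rem:unique} gives this conclusion when the minimizer on $C_*$ is unique. We neither prove
nor disprove it in general.

The last inequality in its printed proof treats $\Id-G/\nu$, where $G$ is a Hessian of $f$ on $C_*$, as
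nonexpansive in the norm of $B=(H_k^*)^{-1}$. This can fail when $G$ and $B$ do not commute. For
$L=\mu=1$ and
\[
G=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
B=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\qquad
v=\begin{pmatrix}1\\1\end{pmatrix},
\]
one has $\|v\|_B^2=1$ but $\|(\Id-G/2)v\|_B^2=5/4$. So that statement needs a further argument.
Theorems~\ref{thm:cluster} and~\ref{thm:rate} do not depend on it.
\end{remark}

\section{Conclusions and perspectives}
We have reproved the convergence and rate theorems of Zhang and Zhang for the VMEPIHT method from the
three relations \eqref{eq:key}, \eqref{eq:chain} and \eqref{eq:sine}. The argument also shows that the
linear rate holds for every intermediate step satisfying \eqref{eq:step}, and it turns the superlinear
rate into a bound valid at each iteration $k\ge k_0$. As in \cite{ZZ}, the Dennis--Mor\'e condition is a
hypothesis. We have not addressed which quasi-Newton updates satisfy it within this method, or whether
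the whole sequence converges for general $f$ when the minimizer on $C_*$ is not unique.

\end{document}
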